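# When Unobserved Mediators Are Nonlinear: Consistent Causal Discovery from Removable Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise models (ANMs) orient a causal pair from observational data, but a hidden nonlinear mediator destroys the additive structure. Meier, Hiremath, Ghosal and Gan proposed bivariate denoising diffusion (BiDD) for this setting. Their consistency theorem excludes nonlinear mediators, and they conjectured that the exclusion is unnecessary. We show that it can be dropped, but only by changing the decision rule.

First, we disprove the conjecture: in an identifiable model with one mediator, analytic increasing mechanisms and positive analytic densities, BiDD picks the wrong direction at every noise level. Second, we propose comparing the share of the denoising loss that is due to removable independent noise. This rule is strongly consistent under their identifiability constraint, for any number of mediators, any measurable mechanisms and any noise laws with non-constant last noise. It needs no densities, moments or oracle estimators. Third, we prove that BiDD itself is correct in two regimes that contain nonlinear mediators of any depth.

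## 1 Introduction

Conditional independences cannot tell whether $X$ causes $Y$ or $Y$ causes $X$, so bivariate discovery rests on restrictions of the mechanism. The classical choices are (1) linear non-Gaussian models [1], (2) nonlinear ANMs [2], and (3) post-nonlinear models [3]. For ANMs, consistency of sample-based procedures is known under regularity conditions [4, 5]. A recent review of statistical guarantees for all three classes is [6].

These guarantees do not survive hidden mediation, because a composition of ANMs need not belong to any of the three classes. Cai et al. [7] modeled such compositions and fitted them with a variational autoencoder, without a consistency proof. Meier et al. [8], the closest work to ours, formulated the *ANM with unobserved mediators* (ANM-UM) and introduced BiDD. Their Theorem 4.2 states that BiDD is correct given infinite data and a consistent mutual information estimator, provided that no mediator is nonlinear. In that case the observed pair is an ordinary ANM. They leave the remaining case as a conjecture, and we know of no method proved consistent for it.

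**Contributions.**

- **Failure mode of BiDD.** The conjecture of [8] is false. One identifiable model defeats BiDD at all noise levels simultaneously (Theorem 3.3).
- **Consistency with arbitrary mediators.** A different denoising rule is correct on every identifiable ANM-UM. Its sample version errs with probability at most $8e^{-\sqrt n/72}$ for large $n$ (Theorem 4.3, our main result).
- **New guarantees for BiDD.** With Gaussian last noise, the original rule tolerates nonlinear mediators when that noise is strong or the mediator noise is weak (Theorem 5.2).

## 2 Problem Setup

An ANM-UM with $T\ge0$ mediators generates $Y$ from $Z_0=X$ by

$$Z_j=f_j(Z_{j-1})+\varepsilon_j\quad(1\le j\le T+1),\qquad Y=Z_{T+1}.\tag{2.1}$$

Only $(X,Y)$ is observed. We call $W=f_{T+1}(Z_T)$ the *signal*, so that $Y=W+\varepsilon_{T+1}$. Representations of a pair are always understood in distribution.

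**Assumption 2.1 (Setting).** The $f_j$ are Borel, the variables $X,\varepsilon_1,\dots,\varepsilon_{T+1}$ are independent, and $\varepsilon_{T+1}$ is not constant.

**Assumption 2.2 (Identifiability).**

1. There is no backward ANM $X=g(Y)+\hat\varepsilon$ with $\hat\varepsilon$ independent of $Y$.
2. If $T\ge1$, there is no backward model $X=g(Y,\hat\varepsilon_1,\dots,\hat\varepsilon_T)+\hat\varepsilon_{T+1}$ with $Y,\hat\varepsilon_1,\dots,\hat\varepsilon_{T+1}$ independent and $\hat\varepsilon_{T+1}$ not constant.

Both parts follow from Assumption 2.2 of [8] as stated there. The next notion explains why we insist on non-constant last noises.

A law $\eta$ is **removable from $A$ given $B$** if $(A,B)\overset d=(V+N,B)$ for some $V$ and some $N\sim\eta$ independent of $(V,B)$.

**Lemma 2.3 (Mediation and removable noise; proof in Appendix B).** For $T\ge1$ and any law $\eta$, the following are equivalent:

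- (a) $\eta$ is removable from $A$ given $B$.
- (b) $A=g(B,\varepsilon_1,\dots,\varepsilon_T)+\varepsilon_{T+1}$ with independent inputs and $\varepsilon_{T+1}\sim\eta$.
- (c) $A$ is generated from $B$ by a chain (2.1) with $\varepsilon_{T+1}\sim\eta$.

It therefore does not matter whether backward models are required to be chains. Moreover, point masses are always removable. If constant last noises were allowed, every pair would be an ANM-UM in both directions, and the constraint of [8] could never hold for $T\ge1$.

We use the following criterion to check identifiability. It applies, for example, to bounded causes with monotone mechanisms and uniform or Gaussian noises.

**Lemma 2.4 (A sufficient condition; proof in Appendix B).** Suppose each $f_j$ is injective, and each $\varepsilon_j$ has a characteristic function that is nonzero on a dense set. Suppose $\mathbb E e^{cX^2}<\infty$ for some $c>0$, and $X$ has no density that extends to an entire function. Then only point masses are removable from $X$ given $Y$.

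## 3 Failure Mode of BiDD

### 3.1 Dependence of the Predicted Noise

Fix a noise level $\sigma>0$. For a pair $(A,B)$ and an independent $\xi\sim\mathcal N(0,1)$, put

$$\tilde A=A+\sigma\xi,\qquad \hat\xi_A=\mathbb E[\xi\mid\tilde A,B],\qquad I_\sigma(A|B)=\mathrm{MI}(\hat\xi_A,B).$$

The diffusion form $\sqrt{\bar\alpha}A+\sqrt{1-\bar\alpha}\,\xi$ corresponds to $\sigma^2=(1-\bar\alpha)/\bar\alpha$. Standardizing $A$ amounts to multiplying $\sigma$ by the standard deviation of $A$.

**Decision Rule 1 (BiDD with infinite data [8]).** Output $X\to Y$ if $I_\sigma(Y|X)\le I_\sigma(X|Y)$, and $Y\to X$ otherwise.

Under an ANM the left side is zero. With a nonlinear mediator both sides can be positive, so we need bounds on each. Let $u_b$ be minus the logarithmic derivative of the density of $\tilde A$ given $B=b$. The results of this section are proved in Appendix C.

**Lemma 3.1 (Upper bound).** If $0<\alpha\le u_b'(x)\le\beta$ for all $x$ and almost all $b$, then $I_\sigma(A|B)\le\frac18\log^2(\beta/\alpha)$.

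**Lemma 3.2 (Lower bound).** If $G$ is a function of $\hat\xi_A$ and $\mathbb E[G^2\mid B]\le m$ almost surely, then $I_\sigma(A|B)\ge\operatorname{Var}(\mathbb E[G\mid B])/(4m)$.

### 3.2 A Counterexample at Every Noise Level

Let $\varepsilon_1\sim\mathcal N(0,1)$, and let $\zeta$ have density proportional to $e^{-\cosh t}$. For $0<\delta\le\frac12$, consider

$$p_X(x)\propto(1+x^2)^{-\delta/2}e^{-x^2/2},\qquad Z=X+\varepsilon_1,\qquad Y=\sinh Z+\delta\zeta.\tag{3.1}$$

The spread of $Y$ given $X$ varies greatly with $X$. In contrast, $Y$ nearly determines $Z$, so the laws of $X$ given $Y$ are nearly translates of one Gaussian. The polynomial factor in $p_X$ prevents an exact backward model.

**Theorem 3.3 (BiDD fails).** Model (3.1) satisfies Assumptions 2.1 and 2.2. There is an absolute constant $c>0$ such that, for all $\sigma>0$ and $0<\delta\le\frac12$,

$$I_\sigma(X|Y)\le\frac{2\delta^2}{(1+\sigma^2)^2},\qquad I_\sigma(Y|X)\ge\frac{c}{(1+\sigma^2)^2}.$$

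For every sufficiently small $\delta$, Decision Rule 1 therefore outputs $Y\to X$ at every noise level, with or without standardization.

No noise schedule, and no voting or averaging over timesteps, can correct this error. Appendix C.4 shows a similar failure when mutual information is replaced by the Hilbert–Schmidt independence criterion (HSIC).

## 4 Bivariate Causal Discovery Using Removable Noise

### 4.1 Denoising and Removable Noise

BiDD measures how close each direction is to an ANM, and in (3.1) the wrong direction is closer. Mediation does preserve a weaker asymmetry: *some* of the noise in the effect is additive and independent of everything else. We measure that part through the denoising loss.

For $N\sim\eta$, let $\ell(\eta)=\mathbb E(\xi-\mathbb E[\xi\mid N+\sigma\xi])^2$. Define

$$L(A|B)=\mathbb E(\xi-\hat\xi_A)^2,\qquad K(A|B)=\sup\{\ell(\eta):\eta\text{ is removable from }A\text{ given }B\}.$$

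Here $L$ is the optimal training loss of the conditional denoiser in BiDD. If $A=V+N$ with $N\sim\eta$ removable, then $\ell(\eta)$ is the loss that remains when the denoiser is also told $V$. The **removable share** is

$$R(A|B)=K(A|B)/L(A|B),$$

with $R=1$ when $L=0$. All three quantities are defined for every joint law.

**Lemma 4.1 (The two extremes; proof in Appendix D.2).** The supremum defining $K$ is attained, and $0\le R\le1$. Moreover:

- (a) $R(A|B)=1$ if and only if $A=g(B)+N$ with $N$ independent of $B$ (possibly constant).
- (b) $K(A|B)=0$ if and only if only point masses are removable from $A$ given $B$.

### 4.2 Estimation by Swapping Noise

Let $(A_i,B_i)_{i\le n}$ be an i.i.d. sample with empirical law $\hat P$.

**Estimating $K$.** If $e_i$ is the removable noise in observation $i$, then replacing it by the noise of another observation should leave the distribution unchanged. For $e\in\mathbb R^n$, put

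$$\eta_e=\frac1n\sum_i\delta_{e_i},\qquad \hat P_e=\frac1{n^2}\sum_{i,j}\delta_{(A_i-e_i+e_j,\;B_i)}.$$

Write $\phi_P$ for the characteristic function of $P$, and let $D(P,Q)=\|\phi_P-\phi_Q\|$ in $L^2(\mathcal N(0,I_2))$. This is the maximum mean discrepancy for a Gaussian kernel [9]. Set

$$\hat K_n=\sup\{\ell(\eta_e):e\in\mathbb R^n,\ D(\hat P_e,\hat P)<n^{-1/4}\}.$$

The vector $e=0$ is feasible. By continuity the supremum can be taken over rational $e$, so it is measurable.

**Estimating $L$.** Let $q_k(x)$ be $2^{-k}\lfloor2^kx\rfloor$ clipped to $[-k,k]$. It takes $M_k=2k2^k+1$ values. Choose the largest $k\ge0$ with $M_k\le n^{1/4}$, and let $\hat L_n$ be the value of $L$ at the empirical law of $(q_k(A_i),q_k(B_i))$. Finally set $\hat R_n=\hat K_n/\hat L_n$, with $\hat R_n=1$ when $\hat L_n=0$.

**Proposition 4.2 (Universal consistency; proof in Appendix D.3).** For every law of $(A,B)$ and every $\epsilon>0$, for all sufficiently large $n$,

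$$\mathbb P\big(|\hat K_n-K|+|\hat L_n-L|>\epsilon\big)\le4e^{-\sqrt n/72}.$$

Optimizing a semicontinuous functional over a shrinking neighborhood of the empirical law is an idea of Donoho [10]. It is related to the topological theory of consistent testing [11, 12]. Matching characteristic functions to estimate an unknown Gaussian noise level appears in [13].

### 4.3 Theoretical Guarantees

**Decision Rule 2 (Removable share).** Output $X\to Y$ if $\hat R_n(Y|X)>\hat R_n(X|Y)$, and $Y\to X$ otherwise.

**Theorem 4.3 (Consistency with arbitrary mediators).** Let $(X,Y)$ follow (2.1) with any $T\ge0$, under Assumptions 2.1 and 2.2, and fix any $\sigma>0$. Then

$$R(Y|X)>R(X|Y).$$

For all sufficiently large $n$, Decision Rule 2 errs with probability at most $8e^{-\sqrt n/72}$. Almost surely, it errs for only finitely many $n$. If the pair is an ANM from $X$ to $Y$, part 2 of Assumption 2.2 is not needed.

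The proof is in Appendix D.4. The rule is told neither $T$ nor whether any mediator is nonlinear. The only feature of the mediators that we use is the independence of $\varepsilon_{T+1}$ from $(W,X)$, so they may form any acyclic graph.

## 5 Regimes in Which BiDD Remains Correct

We first return to the unmediated case. The anticausal half of the proof in [8] argues that the noise predictor is a nontrivial function of $Y$. That alone does not imply statistical dependence: in the causal direction, the predictor is a nontrivial function of $X$ and is still independent of $X$. We therefore do not rely on that theorem, and prove what we need for bounded causes. The results of this section are proved in Appendix E.

**Proposition 5.1 (Independent predicted noise forces an ANM).** Let $A$ be bounded and $\sigma>0$. Then $I_\sigma(A|B)=0$ if and only if $A=g(B)+N$ with $N$ independent of $B$.

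The underlying fact is that the law of the score determines the smoothed density up to translation. For log-concave densities, this is the uniqueness theorem for moment measures [14]. Our densities need not be log-concave.

**Theorem 5.2 (BiDD with nonlinear mediators).** Let $(X,Y)$ follow (2.1) with any $T$ and with $\varepsilon_{T+1}\sim\mathcal N(0,\tau^2)$. Fix $\sigma>0$. Then

$$\sup_{\sigma'>0}I_{\sigma'}(Y|X)<I_\sigma(X|Y)\tag{5.1}$$

in each of the following regimes.

- **(a) Strong last noise.** Fix the law of $(X,W)$, with $W$ bounded and $\mathbb E[W\mid X]$ not constant. Let $X$ be bounded, or log-concave with all exponential moments finite (for example, Gaussian). Then (5.1) holds for all large $\tau$. Its left side is $O(\tau^{-4})$, and its right side is at least a positive multiple of $\tau^{-2}$.
- **(b) Weak mediator noise.** Fix $\tau$, the law of $X$ and a Borel function $f$. Suppose the ANM $Y^0=f(X)+\varepsilon_{T+1}$ has $I_\sigma(X|Y^0)>0$, which holds whenever $X$ is bounded and $f(X)$ is not constant. Then there is $\omega>0$ such that (5.1) holds for every chain with $|W-f(X)|\le\omega$ almost surely.

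In both regimes Decision Rule 1 is correct, and the thresholds can be chosen for all levels of a finite schedule at once. Part (a) covers tanh and tanh-network mechanisms of any depth. Part (b) covers Lipschitz mechanisms with small bounded mediator noises.

**Discussion.** Theorem 4.3 is a statistical result. Computing $\hat K_n$ is a nonconvex problem in $n$ variables, and we neither claim an efficient algorithm nor report experiments. The sample size at which the error bound starts depends on the law. As in [8], identifiability refers to unrestricted backward mechanisms. Pairs that become identifiable only within a narrower class, such as post-nonlinear models with no last noise, are not covered.

## References

1. S. Shimizu, P. Hoyer, A. Hyvärinen, A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.
2. P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf. Nonlinear causal discovery with additive noise models. *NeurIPS*, 2008.
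3. K. Zhang, A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.
4. S. Kpotufe, E. Sgouritsa, D. Janzing, B. Schölkopf. Consistency of causal inference under the additive noise model. *ICML*, 2014.
5. J. Mooij, J. Peters, D. Janzing, J. Zscheischler, B. Schölkopf. Distinguishing cause from effect using observational data: methods and benchmarks. *JMLR*, 2016.
6. S. Prakash, F. Xia, E. Erosheva. Statistical inference for bivariate functional causal discovery. arXiv:2609.16562, 2026.
7. R. Cai, J. Qiao, K. Zhang, Z. Zhang, Z. Hao. Causal discovery with cascade nonlinear additive noise models. *IJCAI*, 2019.
8. D. Meier, S. Hiremath, P. Ghosal, K. Gan. When additive noise meets unobserved mediators: bivariate denoising diffusion for causal discovery. arXiv:2506.23374, 2025.
9. A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR*, 2012.
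10. D. Donoho. One-sided inference about functionals of a density. *Ann. Statist.*, 1988.
11. A. Dembo, Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.*, 1994.
12. P. Boeken, E. Skapinakis, K. Genin, J. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.
13. M. Schwarz, S. Van Bellegem. Consistent density deconvolution under partially known error distribution. *Statist. Probab. Lett.*, 2010.
14. D. Cordero-Erausquin, B. Klartag. Moment measures. *J. Funct. Anal.*, 2015.
15. A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.
16. N. Blachman. The convolution inequality for entropy powers. *IEEE Trans. Inform. Theory*, 1965.
17. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
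18. Y. Wu, S. Verdú. Functional properties of MMSE. *ISIT*, 2010.
19. K. R. Parthasarathy. *Probability Measures on Metric Spaces*. Academic Press, 1967.

# Appendix

## A Notation and Standard Facts

For $A\sim\mu$, let $p_\mu$ be the density of $\tilde A$. It is positive, extends to an entire function, and vanishes at $\pm\infty$. Put $u_\mu=-p_\mu'/p_\mu$, and let $\rho_\mu$ be the law of $u_\mu(\tilde A)$. Differentiation under the integral gives Tweedie's identities

$$u_\mu(x)=\frac{\mathbb E[\xi\mid\tilde A=x]}{\sigma}=\frac{x-\mathbb E[A\mid\tilde A=x]}{\sigma^2},\qquad u_\mu'(x)=\frac1{\sigma^2}-\frac{\operatorname{Var}(A\mid\tilde A=x)}{\sigma^4}.\tag{A.1}$$

If $\mu_b$ is the law of $A$ given $B=b$, then $\hat\xi_A=\sigma u_{\mu_B}(\tilde A)$ and $L(A|B)=\mathbb E\,\ell(\mu_B)$. By Jensen's inequality,

$$\mathbb E[\hat\xi_A^2\mid B]\le1,\qquad\mathbb E[\hat\xi_A^4\mid B]\le3.\tag{A.2}$$

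Write $h$ for differential entropy and $J$ for Fisher information. We use three classical facts about smooth densities.

- **(F1)** $h(V)\ge\frac12\log(2\pi e/J(V))$ [15], and $J(V)\ge1/\operatorname{Var}V$ (Cramér–Rao).
- **(F2)** For independent $V,V'$, the score of $V+V'$ is the conditional expectation of the score of $V$ given the sum, and $1/J(V+V')\ge1/J(V)+1/J(V')$ [15, 16].
- **(F3)** A density $e^{-H}$ with $H''\ge a>0$ has variance at most $1/a$ [17]. If also $H''\le b$, its variance is at least $1/b$, by (F1) and $J=\mathbb EH''$.

**Lemma A.1.** The maps $\mu\mapsto\rho_\mu$ and $\mu\mapsto\ell(\mu)$ are translation invariant and weakly continuous.

For $\ell$, see also [18].

*Proof.* Invariance is immediate. If $\mu_n\Rightarrow\mu$, then $p_{\mu_n}$ and $p_{\mu_n}'$ converge pointwise, hence so does $u_{\mu_n}$. By Scheffé's lemma, $p_{\mu_n}\to p_\mu$ in $L^1$. So $\int g(u_{\mu_n})p_{\mu_n}\to\int g(u_\mu)p_\mu$ for bounded continuous $g$. Second moments converge too, by (A.2), and $\ell(\mu)=1-\sigma^2\int v^2\rho_\mu(dv)$. ∎

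## B Problem Setup

**Proof of Lemma 2.3.** Clearly (c) implies (b), and (b) implies (a). Assume (a), and let $U_1,\dots,U_T$ be independent uniform variables, independent of $B$. The conditional quantile function gives a Borel $g$ with $(V,B)\overset d=(g(B,U_1),B)$.

Let $\iota$ be a Borel injection of $\mathbb R$ into the numbers in $[0,1)$ whose decimal digits are all 0 or 1. Put $Z_0=B$ and $Z_j=\iota(Z_{j-1})+2\iota(U_j)$. The digits of $Z_j$ determine both summands, and Borel injections have Borel left inverses. So $(Z_{j-1},U_j)$ is a Borel function of $Z_j$. Hence $g(B,U_1)=f_{T+1}(Z_T)$ for a Borel $f_{T+1}$. Adding an independent $\varepsilon_{T+1}\sim\eta$ gives (c). ∎

**Proof of Lemma 2.4.** Let $(X,Y)\overset d=(V+N,Y)$ with $N$ independent of $(V,Y)$. By Fubini's theorem, $\mathbb Ee^{c(v+N)^2}<\infty$ for some $v$. So $N$ has sub-Gaussian tails, and likewise $V$. Thus $M(s)=\mathbb Ee^{sN}$ is entire, with $|M(s)|\le Ce^{C|s|^2}$.

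Suppose $M(s)=0$ for some complex $s$. Then $\mathbb Ee^{sX+itY}=0$ for all real $t$, so $\mathbb E[e^{sX}\mid Z_{T+1}]=0$ by Fourier uniqueness. Whenever $\mathbb E[e^{sX}\mid Z_j]=0$, we have

$$\mathbb E\big[e^{sX+itf_j(Z_{j-1})}\big]\,\phi_{\varepsilon_j}(t)=0\qquad(t\in\mathbb R).$$

The first factor is continuous and vanishes on a dense set, so it vanishes identically. Fourier uniqueness and the injectivity of $f_j$ give $\mathbb E[e^{sX}\mid Z_{j-1}]=0$. Descending to $Z_0=X$ yields $e^{sX}=0$, which is absurd.

So $M$ has no zeros. By Hadamard's factorization theorem it is the exponential of a polynomial of degree at most two, and $N$ is Gaussian or constant. A non-constant Gaussian $N$ would give $X$ an entire density. ∎

## C Failure Mode of BiDD

### C.1 Proof of Lemma 3.1

Put $U=u_B(\tilde A)=\hat\xi_A/\sigma$ and $C=u_B'(\tilde A)$. The conditional densities of $\tilde A$ are strongly log-concave, and each $u_b$ is a bi-Lipschitz bijection, so the entropies below are finite. Integration by parts gives $J_b:=\mathbb E[U^2\mid B=b]=\mathbb E[C\mid B=b]$. By a change of variables and (F1),

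$$h(U\mid B)=h(\tilde A\mid B)+\mathbb E\log C\ge\tfrac12\mathbb E\log(2\pi e/J_B)+\mathbb E\log C.$$

Since $\mathbb EU^2=\mathbb EC$, we also have $h(U)\le\frac12\log(2\pi e\,\mathbb EC)$. Subtracting, and using $\mathbb E\log J_B\le\log\mathbb EC$, we get

$$I_\sigma(A|B)\le\log\mathbb EC-\mathbb E\log C.$$

The variable $\log C$ lies in an interval of length $\log(\beta/\alpha)$. Hoeffding's lemma bounds the right side by $\frac18\log^2(\beta/\alpha)$. ∎

### C.2 Proof of Lemma 3.2

Let $p$ and $q$ be densities, with respect to a common measure, of the law of $\hat\xi_A$ given $B=b$ and of its marginal law. By Cauchy–Schwarz,

$$\Big(\int G(p-q)\Big)^2\le\int G^2(\sqrt p+\sqrt q)^2\int(\sqrt p-\sqrt q)^2\le4m\,\mathrm{KL}(p\|q).$$

Averaging over $b$ proves the claim. ∎

### C.3 Proof of Theorem 3.3

**Step 1: Identifiability.** Both mechanisms are injective. Both noises have entire characteristic functions, whose zeros are isolated. The cause has sub-Gaussian tails. Its density is not entire, because $(1+x^2)^{-\delta/2}$ blows up as $x\to i$ along the imaginary axis. Lemma 2.4 thus excludes every backward model with non-constant last noise. Since $(X,Y)$ has a joint density, $X$ is not a function of $Y$ either.

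**Step 2: Anticausal direction.** Given $X=x$ and $Y=y$, the density of $Z$ is proportional to $e^{-H(z)}$, where $H(z)=(z-x)^2/2+\cosh t$ and $t=(y-\sinh z)/\delta$. We have

$$H''=1+\frac{\cosh t\,\cosh^2z}{\delta^2}-\frac{\sinh t\,\sinh z}{\delta}\ge\cosh t\,\cosh^2z\,(\delta^{-2}-\delta^{-1})\ge\delta^{-1}.$$

By (F3), $\operatorname{Var}(Z\mid x,y)\le\delta$. Differentiating the joint density under the integral over $z$ gives

$$-\partial_x^2\log p(x\mid y)=2+\delta\frac{1-x^2}{(1+x^2)^2}-\operatorname{Var}(Z\mid x,y)\in[a,b],$$

where $a=2-2\delta$ and $b=2+\delta$.

Conditioning also on $\tilde X$ adds $\sigma^{-2}$ to this curvature. By (F3), $\operatorname{Var}(X\mid\tilde X,Y)$ lies between $(b+\sigma^{-2})^{-1}$ and $(a+\sigma^{-2})^{-1}$. Then (A.1) gives

$$\alpha:=\frac1{\sigma^2+1/a}\le u_y'\le\frac1{\sigma^2+1/b}=:\beta.$$

Since $1/a-1/b\le3\delta/2$ and $1/b\ge2/5$,

$$\log\frac\beta\alpha\le\frac{1/a-1/b}{\sigma^2+1/b}\le\frac{4\delta}{1+\sigma^2}.$$

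Lemma 3.1 yields the first bound.

**Step 3: Causal direction.** Given $X$, minus the score of $W=\sinh Z$ is

$$S=\frac{\varepsilon_1+\tanh Z}{\cosh Z},\qquad\text{so}\quad|S|\le1+|\varepsilon_1|.$$

Put $U=\hat\xi_Y/\sigma$. By (F2), $U=\mathbb E[S\mid\tilde Y,X]$. Together with (A.2), this gives

$$\mathbb E[U^4\mid X]\le\min(32,\,3\sigma^{-4})\le128(1+\sigma^2)^{-2}.\tag{C.1}$$

Let $J_x=\mathbb E[U^2\mid X=x]$, the Fisher information of $\tilde Y$ given $X=x$. Choose an absolute constant $v\ge1$ that bounds $\operatorname{Var}(Y\mid X=x)$ for $x\in[0,1]$ and $\delta\le\frac12$. By (F1), $J_x\ge1/(\sigma^2+v)$ on $[0,1]$.

The quantity $\mathbb E[S^2\mid X=x]$ does not depend on $\delta$, and tends to zero as $x\to\infty$ by dominated convergence. Choose $x_0>1$ beyond which it is at most $1/(2v)$. By (F2), $J_x\le1/(\sigma^2+2v)$ for $x\ge x_0$. The two bounds differ by at least $1/(2v(1+\sigma^2)^2)$, so

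$$\operatorname{Var}(J_X)\ge\frac{\mathbb P(0\le X\le1)\,\mathbb P(X\ge x_0)}{4v^2(1+\sigma^2)^4}.$$

The probabilities are bounded below uniformly in $\delta$, because $p_X(x)\ge(2\pi)^{-1/2}(1+x^2)^{-1/4}e^{-x^2/2}$. Lemma 3.2 with $G=U^2$ and (C.1) yields the second bound.

**Step 4: Standardization.** For $\delta\le\frac12$, the standard deviations of $X$ and $Y$ lie in a fixed compact subset of $(0,\infty)$. Multiplying $\sigma$ by either one changes $1+\sigma^2$ by a bounded factor. Both bounds therefore persist with other absolute constants. ∎

### C.4 HSIC in Place of Mutual Information

Fix $\sigma$ and Gaussian kernels with fixed bandwidths, and let $\delta\to0$ in (3.1). By Pinsker's inequality, the anticausal HSIC is at most $2I_\sigma(X|Y)$, which tends to zero.

The law of $X$ converges in total variation, and each conditional law of $Y$ converges weakly. By Lemma A.1, $(\hat\xi_Y,X)$ converges in law to the corresponding pair for $\delta=0$. That pair is dependent, since Step 3 also applies to $\delta=0$. HSIC with Gaussian kernels is weakly continuous and vanishes only under independence, so the causal HSIC has a positive limit. For any finite schedule, a small enough $\delta$ thus reverses every vote.

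## D Consistency of the Removable Share

### D.1 Three Lemmas

**Lemma D.1 (Strict monotonicity).** We have $\ell(\nu*\eta)\ge\ell(\eta)$, with equality if and only if $\nu$ is a point mass. In particular, $\ell(\nu)=0$ only for point masses.

*Proof.* We use the projection argument of [16]. Take independent $V\sim\nu$ and $N\sim\eta$, and put $S=N+\sigma\xi$. Then $\mathbb E[\xi\mid V,S]=\sigma u_\eta(S)$ and $\mathbb E[\xi\mid V+S]=\sigma u_{\nu*\eta}(V+S)$. By Pythagoras,

$$\ell(\nu*\eta)-\ell(\eta)=\sigma^2\,\mathbb E\big(u_\eta(S)-u_{\nu*\eta}(V+S)\big)^2.$$

Suppose this vanishes. Since $S$ has a positive density, $u_{\nu*\eta}(v+\cdot)=u_\eta$ for $\nu$-almost every $v$. Integrating and normalizing gives $p_{\nu*\eta}(v+\cdot)=p_\eta$. Two distinct such $v$ would make a probability density periodic, so $\nu$ is a point mass. The converse is translation invariance. For the last claim take $\eta=\delta_0$. ∎

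We write $K(P)$ and $L(P)$ when $(A,B)\sim P$.

**Lemma D.2 (Limits of removable noise).** Let $P_n\Rightarrow P$, and let $\eta_n$ be removable under $P_n$. Then some $\eta$ removable under $P$ satisfies $\ell(\eta)=\limsup_n\ell(\eta_n)$.

*Proof.* This is the classical shift-compactness argument [19]. Pass to a subsequence attaining the limit superior. Write $P_n$ as the law of $(V_n+N_n,B_n)$, and move a constant between the summands so that $N_n$ has median zero. This does not change $\ell(\eta_n)$. By independence,

$$\mathbb P(|V_n|>t)\le2\,\mathbb P(|V_n+N_n|>t).$$

So $(V_n,B_n)$ is tight, and hence so is $N_n$. Along a further subsequence, both converge in law. Their product laws converge too, so $P$ is the law of $(V+N,B)$ with $N$ independent of $(V,B)$. Apply Lemma A.1 to the law $\eta$ of $N$. ∎

**Lemma D.3 (Stability of the loss).** We have $|L(P)-L(Q)|\le7\sqrt{\mathrm{TV}(P,Q)}$.

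*Proof.* Assume $d=\mathrm{TV}(P,Q)>0$, and put $c=d^{-1/4}\ge1$. Let $g(\tilde A,B)$ be the optimal noise predictor under $P$, and let $g_c$ be $g$ clipped to $[-c,c]$. The function

$$F(a,b)=\mathbb E\big(\xi-g_c(a+\sigma\xi,b)\big)^2$$

takes values in $[0,4c^2]$. By orthogonality and (A.2), $\int F\,dP=L(P)+\mathbb E_P(g-g_c)^2\le L(P)+3/c^2$. Therefore

$$L(Q)\le\int F\,dQ\le L(P)+3/c^2+4c^2d=L(P)+7\sqrt d.$$

Exchanging $P$ and $Q$ finishes the proof. ∎

### D.2 Proof of Lemma 4.1

Lemma D.2 with $P_n=P$ shows that the supremum is attained, say at $\eta$ with decomposition $A=V+N$. Then $\mu_b=\nu_b*\eta$, where $\nu_b$ is the law of $V$ given $B=b$. By Lemma D.1,

$$L=\mathbb E\,\ell(\nu_B*\eta)\ge\ell(\eta)=K.$$

So $R\in[0,1]$, and $R=1$ exactly when $K=L$, including the case $L=0$.

Equality forces almost every $\nu_b$ to be a point mass. Then $V=g(B)$, and the pair is an ANM. Conversely, an ANM with noise law $\eta'$ has $L=\ell(\eta')\le K$. This proves (a). Part (b) is the last claim of Lemma D.1. ∎

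### D.3 Proof of Proposition 4.2

Let $P$ be the law of $(A,B)$, and let $\eta$ attain $K$. Only the law of the sample matters, so we may generate it as $A_i=V_i+N_i$, with $(V_i,B_i)\sim Q$ and $N_i\sim\eta$ all independent. Let $\hat Q$ and $\hat\eta$ be the corresponding empirical laws. Put $r_n=n^{-1/4}$, and assume $n\ge6^4$.

**Step 1: A good event.** Consider the three errors

$$\|\phi_{\hat P}-\phi_P\|,\qquad\|\phi_{\hat Q}-\phi_Q\|,\qquad\|\phi_{\hat\eta}-\phi_\eta\|,$$

where the last pair of functions depends only on the first coordinate. Each error has mean at most $n^{-1/2}\le r_n/6$, and changes by at most $2/n$ when one observation changes. By McDiarmid's inequality, each reaches $r_n/3$ with probability at most $e^{-\sqrt n/72}$.

Let $P^{(k)}$ and $\hat P^{(k)}$ be the images of $P$ and $\hat P$ under $q_k\times q_k$. Their total variation distance has mean at most $M_k/(2\sqrt n)\le r_n/2$, and changes by at most $1/n$ with one observation. So it exceeds $r_n$ with probability at most $e^{-\sqrt n/2}$.

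Let $G_n$ be the event that none of these four deviations occurs. Then $\mathbb P(G_n^c)\le4e^{-\sqrt n/72}$. It suffices to prove $\hat K_n\to K$ and $\hat L_n\to L$ along an arbitrary sequence of outcomes, one from each $G_n$, since this gives convergence uniformly on $G_n$. Fix such a sequence.

**Step 2: Lower bound on $\hat K_n$.** Take $e_i=N_i$. Then $\phi_{\hat P_e}=\phi_{\hat Q}\phi_{\hat\eta}$, while $\phi_P=\phi_Q\phi_\eta$. Characteristic functions are bounded by one, so $D(\hat P_e,\hat P)$ is at most the sum of the three errors, which is less than $r_n$. Thus $\hat K_n\ge\ell(\hat\eta)$.

Convergence in $D$ to a probability law implies weak convergence. Indeed, the characteristic functions converge boundedly and locally in measure, so integrals of Schwartz functions converge by Fourier inversion. Hence $\hat\eta\Rightarrow\eta$, and Lemma A.1 gives $\liminf\hat K_n\ge K$.

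**Step 3: Upper bound on $\hat K_n$.** Choose a feasible $e=e(n)$ with $\ell(\eta_e)\ge\hat K_n-1/n$. Then $D(\hat P_e,P)\le4r_n/3$, so $\hat P_e\Rightarrow P$. By construction, $\eta_e$ is removable under $\hat P_e$. Lemma D.2 gives $\limsup\hat K_n\le K$.

**Step 4: Convergence of $\hat L_n$.** By Lemma D.3, $|\hat L_n-L(P^{(k)})|\le7\sqrt{r_n}$, and $k\to\infty$ with $n$.

Since $q_k=q_k\circ q_{k+1}$, the $\sigma$-fields generated by $q_k(B)$ increase to the one generated by $B$. For bounded continuous $g$, dominated martingale convergence gives

$$\mathbb E[g(q_k(A))\mid q_k(B)]\to\mathbb E[g(A)\mid B]\quad\text{almost surely}.$$

Apply this to a countable convergence-determining family of functions $g$. Almost surely, the law of $q_k(A)$ given $q_k(B)$ then converges weakly to $\mu_B$. Lemma A.1 and $0\le\ell\le1$ give $L(P^{(k)})\to L$. ∎

### D.4 Proof of Theorem 4.3

The law of $\varepsilon_{T+1}$ is removable from $Y$ given $X$ and is not a point mass. By Lemma 4.1, $L(Y|X)\ge K(Y|X)>0$. Part 1 of Assumption 2.2 and Lemma 4.1(a) give $R(X|Y)<1$, and in particular $L(X|Y)>0$.

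If the pair is an ANM from $X$ to $Y$, then $R(Y|X)=1>R(X|Y)$. Otherwise $T\ge1$. Part 2 of Assumption 2.2 and Lemma 2.3 then show that only point masses are removable from $X$ given $Y$. Hence $R(Y|X)>0=R(X|Y)$.

Both denominators are positive, so the strict inequality survives sufficiently small errors in the four estimated quantities. Proposition 4.2, applied in both directions, gives the error bound. The Borel–Cantelli lemma gives the almost sure statement. ∎

## E Guarantees for BiDD

### E.1 Proof of Proposition 5.1

Under an ANM, the laws $\mu_b$ are translates of each other. So $\rho_{\mu_b}$ does not depend on $b$, and $I_\sigma(A|B)=0$.

For the converse, let $\mu$ have bounded support, and write $p=p_\mu$ and $u=u_\mu$. By (A.1), $u(x)=x/\sigma^2+O(1)$. As $x\to+\infty$, the law of $A$ given $\tilde A=x$ concentrates at the right end of the support, so $u'(x)\to\sigma^{-2}$. Hence, for some $x_1$,

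$$u'>0\ \text{ on }(x_1,\infty),\qquad u\le u(x_1)\ \text{ on }(-\infty,x_1].\tag{E.1}$$

For $v>u(x_1)$, let $x(v)$ be the unique solution of $u(x)=v$. Then

$$F(v):=\int_{(v,\infty)}s\,\rho_\mu(ds)=\int_{x(v)}^\infty up=p(x(v)),\qquad F'(v)=-vF(v)\,x'(v).$$

So $\rho_\mu$ determines $p(x(v))$ and $x'(v)$ for all large $v$. Two laws with bounded support and the same $\rho_\mu$ therefore have smoothed densities that are translates on a half-line. By analyticity the densities are translates everywhere, and by Fourier uniqueness so are the laws.

If $I_\sigma(A|B)=0$, almost all $\mu_b$ have the same $\rho_{\mu_b}$. Thus $A-\mathbb E[A\mid B]$ is independent of $B$. ∎

### E.2 Proof of Theorem 5.2

**Step 1: Causal direction.** Suppose $|W-f(X)|\le\omega<\tau$. Given $X$, the variable $\tilde Y$ is $W$ plus independent Gaussian noise of variance $s^2=\tau^2+\sigma'^2$. Also $\operatorname{Var}(W\mid\tilde Y,X)\le\omega^2$. By (A.1), applied at level $s$, we have $s^2u_x'\in[1-\omega^2/\tau^2,\,1]$. Lemma 3.1 gives

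$$\sup_{\sigma'>0}I_{\sigma'}(Y|X)\le\tfrac18\log^2(1-\omega^2/\tau^2).\tag{E.2}$$

In regime (a), take $f=0$ to obtain $O(\tau^{-4})$. In regime (b), the bound tends to zero with $\omega$.

**Step 2: A bound for the anticausal direction.** Let $\mu_y$ be the law of $X$ given $Y=y$. For a Lipschitz function $g$, put $\Phi(y)=\int g\,d\rho_{\mu_y}$. Lemma 3.2 and (A.2) give

$$I_\sigma(X|Y)\ge c_g\operatorname{Var}\Phi(Y)=\frac{c_g}2\iint\big(\Phi(y)-\Phi(y')\big)^2p_Y(y)p_Y(y')\,dy\,dy',\tag{E.3}$$

where $c_g>0$ depends only on $g$ and $\sigma$.

**Step 3: Regime (b).** Since $I_\sigma(X|Y^0)>0$, some bounded Lipschitz $g$ makes the variance in (E.3) positive for $Y^0$. Take any sequence of chains with $\omega\to0$. The conditional density of $Y$ at $y$ given $X=x$ converges uniformly to that of $Y^0$. So, for every $y$, the density $p_Y(y)$ converges and $\mu_y$ converges in total variation. By Lemma A.1 and Fatou's lemma, the right side of (E.3) has a positive limit inferior. Comparison with (E.2) gives the required $\omega$.

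If $X$ is bounded, all its conditional laws given $Y^0$ have the same compact support. They can be translates of one another only if they are equal, which forces $f(X)$ to be constant. Proposition 5.1 thus gives $I_\sigma(X|Y^0)>0$ whenever $f(X)$ is not constant.

**Step 4: Regime (a), linearization.** Let $\mu$ be the law of $X$, write $p=p_\mu$ and $u=u_\mu$, and put

$$a(x)=\mathbb E[W\mid X=x]-\mathbb EW,\qquad r(x)=\mathbb E[a(X)\mid\tilde X=x].$$

Fix $t\in\mathbb R$. The density of $\mu_{\tau t}$ with respect to $\mu$ is proportional to $\mathbb E[e^{tW/\tau-W^2/(2\tau^2)}\mid X=x]$. Since $W$ is bounded, this density equals $1+a_\tau/\tau$, where $a_\tau\to ta$ uniformly as $\tau\to\infty$. With $r_\tau(x)=\mathbb E[a_\tau(X)\mid\tilde X=x]$, we obtain

$$p_{\mu_{\tau t}}=p\,(1+r_\tau/\tau),\qquad u_{\mu_{\tau t}}=u-\frac{r_\tau'}{\tau+r_\tau}.$$

For bounded $b$, the derivative of $\mathbb E[b(X)\mid\tilde X=x]$ is $\sigma^{-2}\operatorname{Cov}(b(X),X\mid\tilde X=x)$. Its absolute value is at most $\|b\|_\infty\Gamma(x)$, where $\Gamma(x)=\sigma^{-2}\operatorname{Var}(X\mid\tilde X=x)^{1/2}$ is integrable against $p$. Thus $r_\tau\to tr$ uniformly, and $r_\tau'\to tr'$ pointwise with $|r_\tau'|\le C\Gamma$.

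For smooth $g$ with bounded derivative, dominated convergence now gives

$$\tau\Big(\Phi(\tau t)-\int g\,d\rho_\mu\Big)\to t\Lambda(g),\qquad\Lambda(g)=\int\big(g(u)r-g'(u)r'\big)p.$$

The density of $Y/\tau$ converges pointwise to the standard normal density. Fatou's lemma in (E.3) yields

$$\liminf_{\tau\to\infty}\tau^2I_\sigma(X|Y)\ge c_g\Lambda(g)^2.$$

**Step 5: Regime (a), nondegeneracy.** It remains to find $g$ with $\Lambda(g)\ne0$. There is an open interval $O$ on which $u'>0$ and for which $u^{-1}(u(O))=O$. For bounded $X$, this follows from (E.1). For log-concave $X$, the density $p$ is log-concave, so $u$ is nondecreasing and non-constant, and any open interval on which $u'>0$ works.

Take $g(v)=v\kappa(v)$ with $\kappa'\in C_c^\infty(u(O))$. Since $(rp)'=(r'-ur)p$, integration by parts gives

$$\Lambda(g)=-\int\kappa(u)(rp)'-\int u\,\kappa'(u)\,r'p=\int_O\kappa'(u)\,(u'r-ur')\,p.$$

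The boundary terms vanish because $\kappa$ and $r$ are bounded.

Suppose $\Lambda(g)=0$ for every such $\kappa$. Then $u'r=ur'$ on $O$, so $r=cu$ on a subinterval, for some constant $c$. By analyticity, $rp=-cp'$ on $\mathbb R$. Taking Fourier transforms and cancelling the Gaussian factor gives $\mathbb E[a(X)e^{isX}]=ics\,\mathbb Ee^{isX}$. Both sides are entire in $s$, so

$$\mathbb E[a(X)e^{\lambda X}]=c\lambda\,\mathbb Ee^{\lambda X}\qquad(\lambda\in\mathbb R).$$

Hence $|c\lambda|\le\|a\|_\infty$ for all $\lambda$. This forces $c=0$, and then $a(X)=0$ almost surely, contrary to the hypothesis on $\mathbb E[W\mid X]$.

So some $g$ has $\Lambda(g)\ne0$. For large $\tau$, $I_\sigma(X|Y)$ is then at least a positive multiple of $\tau^{-2}$, and (5.1) follows from (E.2). ∎
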